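# WHAT MARKOV STATE ABSTRACTIONS RETAIN UNDER DISTRACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common recipe for reward-free state abstraction combines an inverse model to prevent collapse, a one-step condition to make the representation Markov, and a bottleneck to remove distractors. We determine exactly which features of the state these conditions guarantee to keep, in every finite environment observed at stationarity. The answer is given by a partition refinement algorithm, and everything else can be erased by using a distractor as a one-time pad. Minimality can force this failure. In almost every large environment whose $k\ge3$ actions permute the states, one fixed distractor makes every coarsest Markov state abstraction that satisfies the inverse condition independent of the true state. We then prove that adding the time reversal of the density ratio condition repairs the objective. In the same environments, the resulting one-step loss bounds the error of decoding the state up to an absolute constant, for every stochastic encoder and every distractor.

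## 1 INTRODUCTION

An agent with rich observations needs a representation that keeps the state of its task and drops the rest of the scene. Without rewards, it must draw this distinction from transitions alone. A useful objective should therefore guarantee that its minimizers contain the state, whatever else is moving in the background.

Allen et al. (2021) showed that an inverse model condition and a density ratio condition make an abstraction Markov. *Learning Coarser Markov State Abstractions* (Anonymous, 2027) trains on the weak form of these conditions and adds a rate penalty. That paper proves that each abstraction satisfying the inverse condition has a unique coarsest Markov refinement, and it finds experimentally that the objective removes distractors. However, the objective also chooses which inverse abstraction to refine, and it can use the distractor in making that choice. The uniqueness theorem therefore leaves open what the global minimizers contain.

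We give three results on this question.

- **An exact characterization (Theorem 1).** We identify the features that the weak conditions retain under all distractors. The dynamics may be stochastic, with any transition supports. The same theorem covers an inverse model combined with forward self-prediction.
- **Collapse of the minimizers (Theorem 2).** A distractor that never affects the agent can shrink the coarsest abstraction from $n$ states to a constant number. Every minimizer then carries no information about the state.
- **A one-step repair (Theorem 3).** Imposing the ratio condition in both directions of time recovers the state in environments where neither direction alone guarantees anything.

## 2 BACKGROUND

An *environment* has a finite set $\mathcal S$ of $n$ states, a set $\mathcal A$ of $k\ge 2$ actions, and transition matrices $T_a$. We fix a stationary distribution $\mu$ of the uniform policy and assume that it has full support. A *distractor* is a finite stationary Markov chain $(E_t)$ with kernel $P$ and marginal $\nu$. The agent observes $x=(s,e)$, which starts from $\rho=\mu\otimes\nu$ and moves with probability $T_a(s,s')P(e,e')$. This is the exogenous block model of Efroni et al. (2022), with any emission noise absorbed into $e$.

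Let $(X,A,X')$ be one stationary transition under the uniform policy, with $X=(S,E)$ and $X'=(S',E')$. An *encoder* $q(z\mid x)$ is applied independently to $X$ and $X'$, giving $Z$ and $Z'$. Its output may be continuous. An *abstraction* is a deterministic encoder. Logarithms are natural, and $\mathrm{err}(V\mid Z)$ is the least probability of error in guessing $V$ from $Z$.

**Markov state abstractions.** We use three population losses:

$$
\mathcal L_{\rm inv}=I(A;X,X'\mid Z,Z'),\qquad
\mathcal L_{\rm back}=I(Z;X'\mid Z'),\qquad
\mathcal L_{\rm fwd}=I(Z';X\mid Z).
$$

The first is the excess cross-entropy of the best abstract inverse model. For an abstraction, the second and third vanish exactly when

$$
\frac{p(x'\mid z)}{p(x')}=\frac{p(z'\mid z)}{p(z')}\quad\text{(backward)},\qquad
\frac{p(z'\mid x)}{p(z')}=\frac{p(z'\mid z)}{p(z')}\quad\text{(forward)},
$$

respectively. The backward condition is the weak density ratio condition of Anonymous (2027). With Bayes-optimal classifiers, their matching loss is at most $\mathcal L_{\rm back}/2$ and has the same zeros (Appendix A.1). Given the inverse condition, the forward condition is the transition part of bisimulation.

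Write $\mathcal L_{\rm weak}=\mathcal L_{\rm inv}+\mathcal L_{\rm back}$, and call an abstraction with $\mathcal L_{\rm weak}=0$ a *weak MSA*. By Lemma 1, a weak MSA satisfies both conditions of Allen et al. (2021) for every abstract policy and every timestep.

**Permutation environments.** In a *permutation environment*, each action is a permutation $s\mapsto as$ of $\mathcal S$, we have $as\ne bs$ whenever $a\ne b$, and $\mu$ is uniform. One example is any grid maze in which the agent turns left, turns right, or steps forward, reversing its heading when it hits a wall.

## 3 WHAT ONE-SIDED CONDITIONS RETAIN

Take $\mathcal S=\mathbb Z_n$ with $n\ge4$ even, and let $\tau$ exchange $0$ and $1$. Action $a\in\{0,1\}$ sends $s$ to $\tau(s+a)$. The two actions generate the symmetric group, and Theorem 2 will show that without a distractor a weak MSA must keep all $n$ states.

Now let the background display the last two flips $(\xi_{t-1},\xi_t)$ of a fair coin, and set

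$$
Z_t=\big(S_t+\xi_t,\ \ \tau^{-1}(S_t)+\xi_{t-1}\big)\bmod 2. \tag{1}
$$

The first bit of $Z_t$ and the second bit of $Z_{t+1}$ sum to $A_t$, so the inverse model is perfect. Given $X_{t+1}$, the variables $A_t$ and $\xi_{t-1}$ are independent fair bits. Hence $Z_t$ is independent of $X_{t+1}$, and the ratio condition holds. This is a weak MSA with four states, and it is independent of $S_t$. The shared coin lets consecutive abstract states reveal the action while hiding the state.

To see how far this extends, define the *label* of a transition to be its action posterior,
$$Y=\Pr(A=\cdot\mid S,S').$$
Start from a constant map $\kappa_0$ on $\mathcal S$ and refine it by

$$
\kappa_{j+1}(s')=\Big(\kappa_j(s'),\ \mathrm{Law}\big(\kappa_j(S),Y\mid S'=s'\big)\Big). \tag{2}
$$

The induced partition stabilizes within $n$ rounds. We call the resulting map $\kappa_{\rm back}$ the *backward landmark*. Exchanging $S$ and $S'$ in (2) defines the *forward landmark* $\kappa_{\rm fwd}$.

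A loss *retains* a feature $g(S)$ if, for every $\delta>0$, there is an $\varepsilon>0$ such that every encoder with loss at most $\varepsilon$, under every distractor, has $\mathrm{err}(g(S)\mid Z)\le\delta$.

**Theorem 1 (Retained features).** *In every environment, $\mathcal L_{\rm weak}$ retains $g(S)$ if and only if $g$ is a function of $\kappa=\kappa_{\rm back}$. More precisely:*

*(a) There is a constant $c$, depending only on the environment, such that every distractor and encoder satisfy*
$$\mathrm{err}(\kappa(S)\mid Z)\le c\,\mathcal L_{\rm weak}.$$

*(b) Suppose each state has at most $d$ successors and at most $d$ predecessors, counted over all actions. For every $N\ge1$, there is a distractor depending only on $(d,N)$ and an abstraction with at most $|\kappa(\mathcal S)|\,(d^2N+1)!$ states such that*
$$
\mathcal L_{\rm inv}=0,\qquad \mathcal L_{\rm back}\le\frac{\log d}{\log(N+1)},\qquad I(S;Z\mid\kappa(S))=0 .
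$$
*The distractor mixes completely in two steps. If the dynamics are deterministic, one can have $N=1$ and $\mathcal L_{\rm back}=0$.*

*All statements also hold with $\mathcal L_{\rm fwd}$ and $\kappa_{\rm fwd}$ in place of $\mathcal L_{\rm back}$ and $\kappa_{\rm back}$.*

Appendix A contains all proofs. Three cases illustrate the theorem.

- If the dynamics are deterministic and any two states can be merged by a common action sequence, then $\kappa_{\rm back}$ is injective (Lemma 3). The weak objective retains the whole state.
- If $(s,s')$ determines the action and every action preserves $\mu$, then $\kappa_{\rm back}$ is constant. The weak objective retains nothing.
- Whenever $(s,s')$ determines the action, $\kappa_{\rm fwd}$ is constant. An inverse model with the forward condition retains nothing.

## 4 THE COARSEST ABSTRACTION CAN DISCARD THE STATE

Theorem 1 shows that uninformative solutions exist, but the true state also has zero loss. We now show that minimality can select the uninformative solutions.

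Call an abstraction *blind* if, under every policy based on abstract histories, $S_t$ is uniform given $(Z_0,A_0,\dots,Z_t)$. With a blind abstraction, all such policies have the same expected return for every reward $r(s)$. Recall that a permutation group is *2-transitive* if it acts transitively on ordered pairs of distinct states.

**Theorem 2 (Blind minimizers).** *Consider a permutation environment whose actions generate a 2-transitive group. Let $K\ge1$ be such that distinct action sequences of length $K$ from any one state end in distinct states, as is always the case for $K=1$. Put $m=k^{2K(1+k+\dots+k^K)}$.*

*Without a distractor, every weak MSA is injective. However, there is a distractor depending only on $(k,K)$ under which:*

*(a) some weak MSA has at most $m$ states, and its pair $(Z_t,Z_{t+j})$ determines $A_t$ for all $1\le j\le K$;*

*(b) every weak MSA with $H(Z)<\log n$ is blind.*

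*Thus, if $n>m$, every weak MSA of minimum size or minimum rate is blind. This remains true if perfect inverse models are required for all horizons up to $K$.*

For $K=1$, the bound is $m=k^{2k+2}$. Stochastic encoders and different loss weights do not restore the state. For any $\alpha,\beta,\lambda>0$, an encoder that does at least as well as (a) on
$$\alpha\mathcal L_{\rm inv}+\beta\mathcal L_{\rm back}+\lambda I(X;Z)$$
has $I(S;Z)\le I(X;Z)\le\log m$, however large $n$ is.

Theorem 2 is consistent with the uniqueness theorem of Anonymous (2027), because a blind weak MSA is its own coarsest Markov refinement.

## 5 RECOVERING THE STATE WITH TWO-SIDED CONDITIONS

### 5.1 Training objective

Consider the two-sided loss

$$
\mathcal L_{\rm two}=\mathcal L_{\rm inv}+\mathcal L_{\rm back}+\mathcal L_{\rm fwd}.
$$

It uses only single transitions. Unlike the strong ratio condition, it never asks the encoder to model the distractor, since $Z=S$ has zero loss.

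Let $T_y(s,s')=\Pr(Y=y,S'=s'\mid S=s)$. Call the environment *rigid* if $C$ is diagonal whenever $C,D$ are nonnegative $n\times n$ matrices such that

1. $CT_y=T_yD$ for every label $y$, and
2. the matrices $CT_y$ have pairwise disjoint supports.

Rigidity depends on the environment alone. For a permutation environment there is also a quantitative version. On functions of ordered pairs of distinct states, define

$$
(Wg)(s,u)=\frac1k\sum_a g(as,au).
$$

The *pair gap* is $\gamma=1-\|W\|_0^2$, where $\|\cdot\|_0$ is the $\ell^2$ operator norm on functions of mean zero.

**Theorem 3 (Two-sided recovery).**

*(a) In every rigid environment, $\mathcal L_{\rm two}$ retains the whole state.*

*(b) In a permutation environment with $k\ge3$ and $\gamma>0$, every distractor and encoder satisfy*
$$
\mathrm{err}(S\mid Z)\le\frac{36}{\gamma}\,\mathcal L_{\rm two}.
$$

*(c) If the distractor is time-reversible or deterministic, then (b) holds with $\mathcal L_{\rm weak}$ in place of $\mathcal L_{\rm two}$.*

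Some assumption on the environment is necessary, since the abstraction (1) also has $\mathcal L_{\rm fwd}=0$. Part (c) shows that static backgrounds and fixed color cycles cannot reveal the failure of Theorem 2 in these environments.

Once the state is retained, the rate penalty removes the distractor.

**Corollary 1.** *In the setting of Theorem 3(b), let $\lambda>0$. Suppose an encoder does at least as well as $Z=S$ on $\mathcal L_{\rm two}+\lambda I(X;Z)$. Then $\delta=\mathrm{err}(S\mid Z)$ satisfies*
$$
\delta\le 3n\exp\!\Big(-\frac{\gamma}{36\lambda}\Big),\qquad I(E;Z\mid S)\le\delta\log\frac{3n}{\delta},
$$
*where the last expression is zero if $\delta=0$.*

### 5.2 Typical environments

The failure and the repair both occur in almost all permutation environments.

**Corollary 2.** *Fix $k\ge3$. As $n\to\infty$, a $1-o(1)$ fraction of permutation environments have all of the following properties.*

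1. *Under every reversible or deterministic distractor, $\mathrm{err}(S\mid Z)\le360\,\mathcal L_{\rm weak}$.*
2. *Under one distractor that depends only on $k$, every weak MSA of minimum size or minimum rate is blind.*
3. *Under every distractor, $\mathrm{err}(S\mid Z)\le360\,\mathcal L_{\rm two}$.*

The separation between one-sided and two-sided conditions extends to stochastic dynamics.

**Corollary 3.** *Take a permutation environment with $k\ge3$ and $\gamma>0$. Choose pairwise disjoint sets $G_a\subseteq\mathcal S^2$ with $G_a\supseteq\{(s,as):s\in\mathcal S\}$. Consider the polytope of tuples of doubly stochastic matrices $T_a$ supported on $G_a$, with $\mu$ uniform. For almost every tuple, $\mathcal L_{\rm two}$ retains the whole state, while $\mathcal L_{\rm inv}+\mathcal L_{\rm back}$ and $\mathcal L_{\rm inv}+\mathcal L_{\rm fwd}$ retain only constants.*

## 6 RELATED WORK

**State abstraction and lumpability.** The forward and backward conditions correspond to ordinary and exact lumpability (Kemeny & Snell, 1960; Rogers & Pitman, 1981). Their conjunction is known as strict lumpability (Buchholz, 1994). Recursion (2) is partition refinement, as in model minimization (Givan et al., 2003), with action posteriors as edge labels. The closest results are those of Allen et al. (2021) and Anonymous (2027). They establish the Markov property and relative minimality, but do not determine which features survive the addition of a distractor.

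**Discarding distractors.** One-step inverse models are known to alias states (Misra et al., 2020; Allen et al., 2021). In Theorem 2, the Markov condition removes all such aliasing until the distractor is added. Multi-step inverse methods have guarantees for deterministic or nearly deterministic dynamics (Efroni et al., 2022; Lamb et al., 2022). Levine et al. (2024) show that the endogenous representation need not be unique. Their guarantee uses a deterministic forward model and inverse horizons that are quadratic in the diameter in the worst case. Their forward loss penalizes all prediction entropy, whereas $\mathcal L_{\rm fwd}$ penalizes only the excess caused by abstraction, so our negative results do not apply to it. Bastankhah et al. (2026) obtain distractor invariance from empowerment.

**Latent world models.** Inverse models are often added to latent prediction to prevent collapse (Pathak et al., 2017; Kemertas & Aumentado-Armstrong, 2021). Toso et al. (2026) prove that an inverse loss preserves reachable directions in linear systems. Zhang et al. (2026) identify controlled world models up to an orthogonal map under margin conditions. Our results allow arbitrary encoders and arbitrary finite Markov distractors.

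**Proof ideas.** The pad is a private simultaneous messages protocol in the style of Feige et al. (1994). Consecutive timesteps play the two parties, and the inverse model plays the referee. To hide unequal transition probabilities, we use the harmonic embezzling distribution and the sorting inequality of van Dam & Hayden (2003). Theorem 3 studies two states that share a code, following the use of self-joinings in ergodic theory (Rudolph, 1979). The equations defining rigidity resemble those of fractional graph isomorphism (Ramana et al., 1994).

## 7 CONCLUSION

Uniformly over distractors, an inverse model and a one-sided Markov condition retain exactly the corresponding landmark. A bottleneck can discard all other information about the state. Conditions in both directions of time prevent this in rigid environments, and for typical permutation environments the error bound is independent of the number of states. These results concern population losses on stationary data. We do not analyze finite-sample estimation or gradient training, and we prove rigidity only as a sufficient condition for two-sided recovery.

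## A PROOFS

We use data processing and the standard inequalities
$$2\,\mathrm{TV}(P,Q)^2\le\mathrm{KL}(P\|Q),\qquad \|\sqrt P-\sqrt Q\|_2^2\le \mathrm{KL}(P\|Q),\qquad \mathrm{err}(V\mid Z)\le H(V\mid Z).$$

### A.1 Relation to the original conditions

**Lemma 1 (One policy suffices).** *For a weak MSA and any policy based on abstract histories, the law of $X_t$ given $(Z_0,A_0,\dots,Z_t)$ is $\rho(\cdot\mid Z_t)$. The inverse and density ratio conditions hold at every timestep for every policy $\pi_t(a\mid z)$.*

*Proof.* The chain rule gives
$$I(Z,A;X'\mid Z')\le\mathcal L_{\rm back}+\mathcal L_{\rm inv}=0.$$
Thus, if $X\sim\rho(\cdot\mid z)$ and any action is executed, the law of $X'$ given $Z'$ is $\rho(\cdot\mid Z')$. The first claim follows by induction.

In particular, $p_t(x'\mid z)=p_t(z'\mid z)\rho(x'\mid z')$ and $p_t(x')=p_t(z')\rho(x'\mid z')$, which gives the ratio condition. Finally, $\mathcal L_{\rm inv}=0$ makes $Y$ a function of $(Z,Z')$. The ground action posterior is proportional to $\pi_t(a\mid z)Y(a)$, so it too depends only on $(z,z')$. □

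With Bayes-optimal classifiers, the matching loss of Anonymous (2027) is $I(O;X'\mid Z,Z')$. Here $O$ is a fair bit that selects either the true successor or an independent one. This quantity is at most the average KL divergence of $\mathrm{Law}(X'\mid O,Z,Z')$ from $\rho(\cdot\mid Z')$. That average is $\mathcal L_{\rm back}$ for true successors and zero for independent ones. Hence the matching loss is at most $\mathcal L_{\rm back}/2$. It vanishes only if the two conditional laws agree, in which case $\mathcal L_{\rm back}=0$.

### A.2 Retained features

**Lemma 2 (Decoding labels).** *There is a function $\hat Y$ of $(Z,Z')$ with $\Pr(\hat Y\ne Y)\le c_0\mathcal L_{\rm inv}$, where $c_0$ depends only on the environment.*

*Proof.* The claim is trivial if there is one label. Otherwise, let $\Delta$ be the least total variation distance between distinct labels. Since $\Pr(A=\cdot\mid X,X',Z,Z')=Y$, we have
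$$\mathcal L_{\rm inv}=\mathbb E\,\mathrm{KL}\big(Y\,\|\,\Pr(A=\cdot\mid Z,Z')\big).$$
Let $\hat Y$ be the label nearest to $\Pr(A=\cdot\mid Z,Z')$. An error requires distance at least $\Delta/2$ from $Y$, and hence divergence at least $\Delta^2/2$. Markov's inequality gives $c_0=2/\Delta^2$. □

Since (2) has stabilized at $\kappa=\kappa_{\rm back}$, there are distributions $r_b$ such that

$$
\mathrm{Law}\big(\kappa(S),Y\mid S'=s'\big)=r_{\kappa(s')}. \tag{3}
$$

**Lemma 3 (Equivalent states do not merge).** *Under deterministic dynamics, no action sequence merges two distinct states with the same backward landmark.*

*Proof.* Consider row vectors of the form $v(s)=\mu(s)\psi(\kappa(s))$. For each action,
$$
(vT_a)(s')=k\,\mu(s')\,\mathbb E\big[\psi(\kappa(S))\,Y(a)\mid S'=s'\big],
$$
which has the same form by (3). Starting from $v=\mu$, it follows that the image $w(\mathcal S)$ of every action sequence $w$ is a union of $\kappa$-classes.

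Let $u\ne u'$ have the same landmark, and choose $w$ with the smallest possible image. All states are recurrent, because $\mu$ is stationary with full support. We may therefore extend $w$ by a path from $w(u)$ back to $u$. The image is still of minimum size, and it now contains $u$ and hence $u'$. Appending a sequence that merges $u$ and $u'$ would shrink it, a contradiction. □

**Proof of Theorem 1(a).** Let $\delta_j=\mathrm{err}(\kappa_j(S)\mid Z)$, attained by a decoder $\hat\kappa_j$. Then $\delta_0=0$. Put
$$V=(\kappa_j(S),Y),\qquad \hat V=(\hat\kappa_j(Z),\hat Y),$$
and define the random distributions
$$
P_0=\mathrm{Law}(V\mid X',Z'),\qquad P_1=\mathrm{Law}(\hat V\mid X',Z'),\qquad P_2=\mathrm{Law}(\hat V\mid Z').
$$
The distractor and the encoder noise are independent of $(S,A,S')$. Hence $P_0=\mathrm{Law}(V\mid S')$, which is the new coordinate in (2). Moreover,
$$
\mathbb E\,\mathrm{TV}(P_0,P_1)\le\delta_j+c_0\mathcal L_{\rm inv},\qquad
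\mathbb E\,\mathrm{KL}(P_1\|P_2)=I(\hat V;X'\mid Z')\le\mathcal L_{\rm back}.
$$

Let $\Delta_j$ be the least total variation distance between distinct possible values of $P_0$, or $1$ if there is only one value. From $Z'$, guess the value nearest to $P_2$. An error requires $\mathrm{TV}(P_0,P_1)\ge\Delta_j/4$ or $\mathrm{TV}(P_1,P_2)\ge\Delta_j/4$. Since $(S',Z')$ has the law of $(S,Z)$,
$$
\delta_{j+1}\le\delta_j+\frac{4(\delta_j+c_0\mathcal L_{\rm inv})}{\Delta_j}+\frac{8\mathcal L_{\rm back}}{\Delta_j^2}.
$$
Iterating at most $n$ times proves (a). □

**Proof of Theorem 1(b).**

*Tables.* Each state shares a successor with at most $d(d-1)$ other states. Greedy coloring gives a map $\chi:\mathcal S\to[d^2]$ that is injective on the predecessors of each state. Let $\Omega=[d^2]\times[N]$.

For each $s'$ we fix a table $\mathrm{tab}(s')$ with entries in $\Omega$. It has one row of length $dN$ for each pair $(b,y)$ in the support of $r_{\kappa(s')}$, and so at most $d$ rows. To fill the row $(b,y)$, let
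$$
\omega_u=\Pr(S=u\mid S'=s',\ \kappa(S)=b,\ Y=y).
$$
List the symbols $(\chi(u),i)$ with $\omega_u>0$ and $i\in[N]$ in decreasing order of $\omega_u/i$. Fill the remaining positions with unused symbols, so that all entries of the table are distinct. This is possible because the table has at most $|\Omega|$ positions. The row indices depend only on $\kappa(s')$.

For any $\theta>0$, at most $\sum_u\omega_u/\theta=1/\theta$ pairs $(u,i)$ satisfy $\omega_u/i\ge\theta$. Therefore, if $(\chi(u),i)$ is listed in position $j$ of its row,

$$
\omega_u/i\le 1/j. \tag{4}
$$

*Distractor and abstraction.* Let $h_N=\sum_{i=1}^N1/i$. Take uniform permutations $\sigma_t$ of $\Omega$ and indices $\iota_t\in[N]$ with $\Pr(\iota_t=i)=1/(ih_N)$, all independent. Set
$$
E_t=(\sigma_{t-1},\sigma_t,\iota_t),\qquad
Z_t=\Big(\kappa(S_t),\ \ \sigma_t\big(\chi(S_t),\iota_t\big),\ \ \sigma_{t-1}\big(\mathrm{tab}(S_t)\big)\Big),
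$$
where a permutation acts on a table entry by entry. The process $(E_t)$ is a stationary Markov chain, and $E_{t+2}$ is independent of $E_t$. The abstraction has at most $|\kappa(\mathcal S)|\cdot|\Omega|\cdot|\Omega|!$ values.

*Only the landmark is revealed.* Let $\mathcal T_b$ be the set of tables with distinct entries and the rows associated with landmark $b$. Given $S_t=s$, the second and third coordinates of $Z_t$ are independent and uniform on $\Omega$ and $\mathcal T_{\kappa(s)}$. Hence $I(S;Z\mid\kappa(S))=0$.

*The inverse condition holds.* The second coordinate of $Z_t$ occurs exactly once in the table of $Z_{t+1}$, in row $(\kappa(S_t),Y)$. Thus $(Z,Z')$ determines $Y$, and $\mathcal L_{\rm inv}=0$.

*The backward loss is small.* Define a kernel $R(z\mid z')$ by the following steps, where $b'$ is the landmark in $z'$.

1. Draw $(b,y)\sim r_{b'}$.
2. Draw $j\in[dN]$ with probability $1/(jh_{dN})$.
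3. Output $b$, the entry of the table of $z'$ in row $(b,y)$ and position $j$, and a uniform member of $\mathcal T_b$.

Condition on $X_{t+1}=x'$. This fixes $s'$, $\sigma_t$, and $z'$. The variables $S_t$, $\iota_t$, and $\sigma_{t-1}$ remain independent, and the last two keep their original laws. Each possible value $z$ of $Z_t$ identifies one predecessor $u$ and one index $i$, listed in some row $(b,y)$ and position $j$. We have
$$
p(z\mid x')=\frac{r_{b'}(b,y)}{|\mathcal T_b|}\cdot\frac{\omega_u}{i\,h_N},\qquad
R(z\mid z')=\frac{r_{b'}(b,y)}{|\mathcal T_b|}\cdot\frac1{j\,h_{dN}}.
$$
By (4), their ratio is at most $h_{dN}/h_N$. Since $h_{dN}-h_N\le\log d$ and $h_N\ge\log(N+1)$,
$$
\mathcal L_{\rm back}\le\mathbb E\log\frac{p(Z\mid X')}{R(Z\mid Z')}\le\log\frac{h_{dN}}{h_N}\le\frac{\log d}{\log(N+1)}.
$$

*Deterministic dynamics.* Two predecessors in the same row have the same landmark and the same label. Any action in the support of that label would merge them, contrary to Lemma 3. Each row therefore has one predecessor. Take $N=1$, use rows of length one, and always choose $j=1$ in $R$. Then $p(z\mid x')=R(z\mid z')$, so $\mathcal L_{\rm back}=0$.

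*The equivalence.* Part (a) shows that functions of $\kappa$ are retained. If $g$ is not such a function, the abstractions above have loss tending to zero as $N\to\infty$, while
$$\mathrm{err}(g(S)\mid Z)\ge\mathrm{err}(g(S)\mid\kappa(S))>0.$$

*The forward statements.* Apart from Lemma 3, the arguments apply to any joint law of $(S,A,S')$ with equal marginals for $S$ and $S'$. Apply them to $(S',A,S)$, and note that the time reversal of a distractor is a distractor. Under deterministic dynamics, distinct successors of a state have distinct labels, so each row again contains one state. □

### A.3 Blind minimizers

**Lemma 4 (All or nothing).** *Suppose the actions of a permutation environment generate a 2-transitive group, and the chain $(X_t)$ is irreducible under the uniform policy. Then every weak MSA is blind or has $H(Z)\ge\log n$.*

*Proof.* Let $p_z=\Pr(S=\cdot\mid Z=z)$, viewed as a row vector. As in Lemma 1, $S'$ is independent of $(Z,A)$ given $Z'$. Hence
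$$\mathbb E[p_{Z'}\mid Z,A]=p_ZT_A.$$
Permutations preserve the Euclidean norm, and $Z'$ has the law of $Z$. Therefore
$$
\mathbb E\|p_{Z'}-p_ZT_A\|^2=\mathbb E\|p_{Z'}\|^2-\mathbb E\|p_Z\|^2=0,
$$
so $p_{Z'}=p_ZT_A$ almost surely. In particular, every transition preserves whether $p_Z$ is uniform. By irreducibility, it is either always uniform or never uniform. In the first case, Lemma 1 shows that the abstraction is blind.

In the second case, let $\theta$ be the finitely supported law of $p_Z$. By stationarity, $\theta$ is the average of its images under the $k$ actions. These images have the same $\ell^2$ norm as $\theta$, so strict convexity makes them all equal to $\theta$. Thus $\theta$ is constant on group orbits.

A 2-transitive group acts irreducibly on the vectors with coordinate sum zero. The span of the orbit of a nonuniform probability vector contains the uniform vector, by averaging. It therefore contains a nonzero vector with sum zero, and so it is all of $\mathbb R^n$. Each such orbit has at least $n$ elements. Every atom of $\theta$ is then at most $1/n$, and $H(Z)\ge H(p_Z)\ge\log n$. □

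**Proof of Theorem 2.** Without a distractor, a noninjective abstraction has $H(Z)<\log n$. If it were a weak MSA, Lemma 4 would make it independent of $S$, and hence constant. A constant abstraction has $\mathcal L_{\rm inv}=\log k>0$, a contradiction.

For the construction, join two states if they can reach a common state in exactly $K$ steps. This graph has degree less than $k^{2K}$, so it has a proper coloring $\chi:\mathcal S\to[k^{2K}]$. Fix $s$ and $j\le K$. The states $w^{-1}s$ for $w\in\mathcal A^j$ are distinct, since otherwise two sequences of length $K$ from one state would end together. They are also pairwise joined, so their colors are distinct.

Let $\sigma_t$ be independent uniform permutations of $[k^{2K}]$, and put $E_t=(\sigma_{t-K},\dots,\sigma_t)$. Let $Z_t$ consist of the arrays
$$
Z_t^{(j)}=\big(\sigma_{t-j}(\chi(w^{-1}S_t))\big)_{w\in\mathcal A^j},\qquad j=0,\dots,K.
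$$
It takes at most $m$ values. The symbol $Z_t^{(0)}$ occurs exactly once in $Z_{t+j}^{(j)}$, at the position indexed by the executed actions. This gives all the inverse models in (a).

Given $X_{t+1}$, the action $A_t$ is uniform. For $j<K$, the array $Z_t^{(j)}$ is the subarray of $Z_{t+1}^{(j+1)}$ indexed by sequences ending in $A_t$. The permutation $\sigma_{t-K}$ is independent of $(X_{t+1},A_t)$, so $Z_t^{(K)}$ is conditionally uniform among arrays with distinct entries. The law of $Z_t$ given $X_{t+1}$ thus depends only on $Z_{t+1}$, which proves (a).

The state chain is irreducible, and all $j$-step transition probabilities of the distractor are positive for $j>K$. Hence $(X_t)$ is irreducible, and Lemma 4 gives (b). Every minimizer has $H(Z)\le\log m$ by (a), so it is blind when $n>m$. □

### A.4 Two-sided recovery

Define
$$
\eta=H(Y\mid Z,Z'),\qquad B=I(Z,Y;X'\mid Z'),\qquad F=I(Z',Y;X\mid Z).
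$$
The chain rule gives

$$
B\le\mathcal L_{\rm back}+\eta,\qquad F\le\mathcal L_{\rm fwd}+\eta. \tag{5}
$$

Using fresh randomness, resample
$$\tilde X=(\tilde S,\tilde E)\sim\rho(\cdot\mid Z),\qquad \tilde X'\sim\rho(\cdot\mid Z').$$
Since $\tilde S$ is a randomized decoder, $\mathrm{err}(S\mid Z)\le\Pr(\tilde S\ne S)$. Let
$$
Q_{\rm b}=\mathrm{Law}(\tilde X,Y,X'),\qquad Q_{\rm f}=\mathrm{Law}(X,Y,\tilde X'),\qquad Q=\mathrm{Law}(\tilde X,Y,\tilde X').
$$

**Lemma 5 (Resampling commutes with transitions).** *We have $\mathrm{KL}(Q_{\rm b}\|Q)\le B$ and $\mathrm{KL}(Q_{\rm f}\|Q)\le F$. Moreover, some function $\hat y(x,x')$ predicts the label under $Q_{\rm b}$ with error at most $2(\eta+F)$.*

*Proof.* By the definition of conditional mutual information,
$$
F=\mathrm{KL}\big(\mathrm{Law}(X,Z,Y,Z')\,\big\|\,\mathrm{Law}(\tilde X,Z,Y,Z')\big).
$$
Dropping $Z$ gives
$$
\mathrm{KL}\big(\mathrm{Law}(X,Y,Z')\,\big\|\,\mathrm{Law}(\tilde X,Y,Z')\big)\le F. \tag{6}
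$$
Passing $Z'$ through $\rho(\cdot\mid Z')$ then gives $\mathrm{KL}(Q_{\rm f}\|Q)\le F$. The bound for $Q_{\rm b}$ is symmetric.

Given $(x,z')$, consider the rule that draws a fresh $z\sim q(\cdot\mid x)$ and applies the optimal label decoder to $(z,z')$. Under $\mathrm{Law}(X,Y,Z')$, its error is $\mathrm{err}(Y\mid Z,Z')\le\eta$. By (6) and the triangle inequality for square-root densities, its error under $\mathrm{Law}(\tilde X,Y,Z')$ is at most
$$(\sqrt\eta+\sqrt F)^2\le2(\eta+F).$$
This law is obtained from $Q_{\rm b}$ by encoding $X'$. We therefore have a randomized predictor under $Q_{\rm b}$, and the best deterministic predictor is no worse. □

The next lemma separates the environment from the distractor.

**Lemma 6 (Fixing the distractor values).** *For each pair $(e,e')$ there are nonnegative matrices $C=C_{e,e'}$ and $D=D_{e,e'}$ such that*
$$
Q_{\rm b}\big((s,e),y,(s',e')\big)=\mu(s)(CT_y)(s,s'),\qquad
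Q_{\rm f}\big((s,e),y,(s',e')\big)=\mu(s)(T_yD)(s,s'),
$$
*and*
$$\Pr(\tilde S\neq S)=\sum_{e,e'}\sum_{s\ne u}\mu(s)\,C_{e,e'}(s,u).$$

*Proof.* Set
$$
C(s,u)=\frac{\Pr(\tilde X=(s,e),\,S=u,\,E'=e')}{\mu(s)},\qquad
D(v,s')=\Pr\big(E=e,\,\tilde X'=(s',e')\mid S'=v\big).
$$
The first identity holds because $(Y,S')$ is independent of $(\tilde X,E')$ given $S$. The second holds because $(E,\tilde X')$ is independent of $(S,Y)$ given $S'$. The third follows from the definition of $C$. □

**Proof of Theorem 3(a).** For a map $\ell$ from $\mathcal S^2$ to labels and nonnegative matrices $C,D$, define
$$
\mathrm{res}_\ell(C,D)=\sum_{y,s,s'}\mu(s)\Big(\big|(CT_y-T_yD)(s,s')\big|+(CT_y)(s,s')\,\mathbf 1\{\ell(s,s')\ne y\}\Big).
$$
Its zero set is a polyhedral cone. On this cone the matrices $CT_y$ have disjoint supports, so rigidity makes $C$ diagonal.

Hoffman's bound (1952) states that the distance to the nonempty solution set of a fixed finite system of linear inequalities is at most a constant times the total violation. There are finitely many maps $\ell$. Hence one constant $c_1$, depending only on the environment, gives
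$$
\sum_{s\ne u}\mu(s)C(s,u)\le c_1\,\mathrm{res}_\ell(C,D)
$$
for all $\ell$ and all nonnegative $C,D$.

Apply this to each $(e,e')$ with $\ell(s,s')=\hat y((s,e),(s',e'))$, and sum. Lemmas 5 and 6 yield
$$
\Pr(\tilde S\ne S)\le c_1\big(\|Q_{\rm b}-Q_{\rm f}\|_1+2\eta+2F\big)\le c_1\big(\sqrt{2B}+\sqrt{2F}+2\eta+2F\big).
$$
By Lemma 2 and Fano's inequality, $\eta\to0$ as $\mathcal L_{\rm inv}\to0$, uniformly over distractors and encoders. Inequality (5) completes the proof. □

**Proof of Theorem 3(b).** Here labels can be identified with actions, and $\eta=\mathcal L_{\rm inv}$.

*A variance inequality.* Let $f,g$ be functions on ordered pairs of distinct states. Write $\bar f$ for the constant function equal to the mean of $f$, and write $(g\circ a)(s,u)=g(as,au)$. Then

$$
\frac1k\sum_a\|f-g\circ a\|^2=\|f\|^2-2\langle W^*f,g\rangle+\|g\|^2\ \ge\ \|f\|^2-\|W^*f\|^2\ \ge\ \gamma\|f-\bar f\|^2. \tag{7}
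$$

*Decoding errors are spread almost uniformly.* For each $(e,e')$, define $f=\sqrt{C_{e,e'}/n}$ and $g=\sqrt{D_{e,e'}/n}$ entrywise on distinct pairs. The mean $\bar f$ is taken separately for each $(e,e')$, and squared norms now also sum over $(e,e')$.

At the point $((s,e),a,(au,e'))$, Lemma 6 gives $Q_{\rm b}=f(s,u)^2/k$ and $Q_{\rm f}=g(as,au)^2/k$. By (7) and Lemma 5,

$$
\gamma\|f-\bar f\|^2\le\big\|\sqrt{Q_{\rm b}}-\sqrt{Q_{\rm f}}\big\|_2^2\le2(B+F). \tag{8}
$$

*Uniform errors prevent action prediction.* Define the seminorm
$$
\|f\|_*^2=\frac1k\sum_{e,e'}\sum_a\sum_{s\ne u}f(s,u)^2\,\mathbf 1\big\{\hat y((s,e),(au,e'))\ne a\big\}.
$$
It is dominated by $\|\cdot\|$, and Lemma 5 gives $\|f\|_*^2\le2(\eta+F)$.

For fixed $(e,e')$, there are $kn(n-1)$ triples $(a,s,u)$ with $s\ne u$. The predictor is correct on at most $n^2$ of them, since a correct triple is determined by $(s,au)$. As $n\ge k\ge3$, this is at most half of the triples. Hence
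$$
\|\bar f\|^2\le2\|\bar f\|_*^2\le4\|f\|_*^2+4\|f-\bar f\|^2 .
$$
Combining this with (8) and Lemma 6,

$$
\Pr(\tilde S\ne S)=\|\bar f\|^2+\|f-\bar f\|^2\le8(\eta+F)+\frac{10(B+F)}{\gamma}. \tag{9}
$$

By (5), both $\eta+F$ and $B+F$ are at most $2\mathcal L_{\rm two}$. Since $\gamma\le1$, the claim follows. □

**Proof of Theorem 3(c).** In a permutation environment, $A$ is independent of $(S,E,E',Z)$, and it is also independent of $(S',E,E',Z')$. Given $A$, the states $S$ and $S'$ determine each other. The chain rule therefore gives
$$
B=I(Z;S,E')-I(Z;Z'\mid A),\qquad F=I(Z';S',E)-I(Z;Z'\mid A).
$$
For a reversible distractor, $(Z,S,E')$ and $(Z',S',E)$ have the same law. For a deterministic stationary distractor, $E$ and $E'$ determine each other, so both leading terms equal $I(X;Z)$. In either case $F=B\le\mathcal L_{\rm weak}$. Also $\eta\le\mathcal L_{\rm weak}$, and (9) gives the claim. □

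**Proof of Corollary 1.** The encoder $Z=S$ has objective value $\lambda\log n$. Since
$$I(X;Z)=\log n-H(S\mid Z)+I(E;Z\mid S),$$
the hypothesis gives
$$
\mathcal L_{\rm two}+\lambda I(E;Z\mid S)\le\lambda H(S\mid Z)\le\lambda\,\delta\log(3n/\delta).
$$
The last step is Fano's inequality. This proves the second bound. Theorem 3(b) now gives $\delta\le(36\lambda/\gamma)\,\delta\log(3n/\delta)$, which rearranges to the first. □

**Proof of Corollary 2.** Let $U_1,\dots,U_k$ be independent uniform permutation matrices. Bordenave & Collins (2019, Theorem 5) prove that the matrices $U_a\otimes U_a$ are strongly asymptotically free in probability on the orthogonal complement of the indicators of diagonal and off-diagonal pairs. In particular, the norm of their average on this space converges in probability to the norm of the average of $k$ free generators in the regular representation. That norm is $2\sqrt{k-1}/k$ (Akemann & Ostrand, 1976).

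The mean-zero functions on distinct pairs form an invariant subspace of this space. With probability tending to one, therefore,
$$\gamma\ge(1-2/k)^2-o(1)\ge1/10.$$

The probability that $as\ne bs$ for all $s$ and all $a\ne b$ tends to $\exp(-k(k-1)/2)>0$ (Erdős & Kaplansky, 1946). Conditioning on this event gives a uniform permutation environment, so a $1-o(1)$ fraction of these have $\gamma\ge1/10$.

A positive gap implies 2-transitivity, since otherwise $W$ would fix a nonzero function of mean zero. The three claims now follow from Theorem 3(c), Theorem 2 with $K=1$, and Theorem 3(b). □

**Proof of Corollary 3.** Disjoint supports let us identify labels with actions, and double stochasticity makes $A$ independent of $S'$ as well as of $S$. Both landmarks are therefore constant, and Theorem 1 gives the negative claims.

Consider the linear system $CT_a=T_aD$ for all $a$, in real matrices $(C,D)$. At the given permutation environment, it reads $C(s,u)=D(as,au)$. Inequality (7) makes $C$ constant off the diagonal. Applied to $f(s,u)=C(s,s)$ and $g(s,u)=D(s,s)$, it also makes $C$ constant on the diagonal. Since $C$ determines $D$, the solution space has dimension at most two at this point of the polytope.

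Some minor of the system of order $2n^2-2$ is thus a nonzero polynomial on the affine hull of the polytope. Outside a null set, the solution space therefore has dimension at most two. It always contains $(\mathrm{Id},\mathrm{Id})$ and $(\mathbf J,\mathbf J)$, where $\mathbf J$ is the all-ones matrix. For almost every tuple, each solution consequently has
$$C=\alpha\,\mathrm{Id}+\beta\mathbf J,\qquad CT_a=\alpha T_a+\beta\mathbf J.$$

At any entry $(s,s')$, at least two of the $k\ge3$ matrices $T_a$ vanish, and the corresponding products both equal $\beta$ there. Disjointness of the supports of the $CT_a$ forces $\beta=0$. The environment is therefore rigid, and Theorem 3(a) applies. □
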